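\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}

\title{Optimal Rates for Sensitivity to Violations of Causal Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a proportion $\theta$ of the population may violate an assumption of a
discrete causal model, the sharp bounds on an estimand are the values of
polynomial programs (Duarte, 2026). That result does not say how far the bounds
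can move. This paper determines the rate. For every graph, every
individual-level assumption, and almost every compatible data distribution, the
bounds move by $O(\theta^{2/\rho})$. The number $\rho$ is computed from the
pattern of confounding among the variables in the assumption and does not depend
on the state spaces. Under a condition on the parentless variables, the exponent
is optimal for each graph and each set of variables. With $K\geq3$ disturbances
the worst rate is $\theta^{2/K}$, and an expectation of potential outcomes
attains it. If a smooth formula identifies the estimand, the rate is instead
linear. If that formula fails only when several assumptions fail together, the
optimal rate is given by a fractional packing problem.
\end{abstract}

\section{Introduction}

Causal conclusions often rest on statements about every unit, such as ``no voter
is discouraged by an encouragement to vote.'' Researchers seldom believe these
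statements literally. They believe that exceptions are rare, and they expect
rare exceptions to do little harm. If one unit in a thousand violates an
assumption, the conclusion should move by an amount comparable to one in a
thousand.

\citet{duarte2026} provides a general way to examine this belief. He allows an
assumption to fail for a proportion at most $\theta$ of the population. His main
theorem shows that, in any finite causal model, the resulting sharp bounds are
the extrema of a polynomial program. The program is in general nonconvex, its
size grows rapidly with the state spaces, and it must be solved again for each
$\theta$. The general property established for its value is monotonicity in
$\theta$. This leaves open whether the damage is proportional to the number of
violators, and what replaces proportionality if it is not.

To see why proportionality can fail, suppose that a violation requires rare
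values of three independent disturbances, with probabilities $a$, $b$, and $c$.
The assumption says $abc=0$. The quantity $4(ab+bc+ca)-(a+b+c)^2$ is nonpositive
under the assumption, yet equals $3\theta^{2/3}$ when $a=b=c=\theta^{1/3}$. I
show that this mechanism occurs in sharp causal bounds, and I determine how
strong it can be in a given graph.

More specifically, the paper makes two contributions. First,
Section~\ref{sec:rate} strengthens Duarte's theorem by bounding the change in
the value of its program by $C\theta^{2/\rho}$, where $\rho$ is an explicit
function of the graph. The bound holds outside a lower-dimensional set of data
distributions, and matching examples exist on a set of full dimension. It
follows that a conclusion with margin $\varepsilon$ survives a proportion of
violators of order $\varepsilon^{\rho/2}$, and in general no more. Second,
Section~\ref{sec:identified} gives the optimal rate for point-identified
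estimands under any number of simultaneous relaxations.
Section~\ref{sec:scenarios} applies these results to standard designs. All
proofs are in the appendices.

\section{Related Literature}

The closest work is \citet{duarte2026}, which builds on the polynomial programs
of \citet{duarte2024}. Indexing a relaxation by a proportion of the population
has a longer history, including \citet{horowitz1995} for contaminated data,
\citet{richardson2010} and \citet{noack2021} for defiers, and
\citet{bonvini2022} for confounding. \citet{picchetti2026} and
\citet{diegert2026} study joint relaxations in instrumental variable models.
These papers give more detailed answers than a rate, each for a particular
design.

Two kinds of general results bear on the rate. When the program is linear, a
linear rate follows from \citet{hoffman1952}. Linear causal problems are
described by \citet{balke1997}, \citet{sachs2023}, and \citet{bellot2026}. For
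arbitrary polynomial systems, effective {\L}ojasiewicz inequalities give
H\"older bounds \citep{li2015}. These need no condition on the data, but their
exponents decay exponentially in the number of program variables. To my
knowledge, no earlier result gives an exponent that covers every graph and is
free of the state spaces. \citet{schulman2016} study a related question, the
conditioning of identification formulas, which concerns constants rather than
exponents.

The proofs borrow several ideas. Disturbances are made finite as in
\citet{rosset2018}. A concave penalty is used to push weights to the boundary,
as in \citet{raghavachari1969}, and weight is shifted between two coordinates as
in \citet{motzkin1965}. The packing exponents of Section~\ref{sec:identified}
are those of the inequality of \citet{finner1992}, and their attainment by
duality follows \citet{friedgut1998}. The lower bounds also use resampling in
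the manner of \citet{efron1981} and a parity construction of the kind used by
\citet{shpitser2006}.

\section{Preliminaries}

\subsection{Notation}

A finite canonical model has observed variables $V$ with finite state spaces, an
acyclic directed graph on $V$, and independent disturbances $U_1,\dots,U_K$.
Every variable has at least one disturbance as a parent, and no child set
$\operatorname{ch}(U_k)$ is contained in another. A \emph{root} is a variable
with no observed parent. The response function $R_v$ maps values of the observed
parents of $v$ to values of $v$. It is a function $f_v$ of the disturbances of
$v$.

A \emph{stratum} is a value of $R=(R_v)_{v\in V}$, and $N$ is the number of
strata. The law $\mu$ of $R$ determines the joint law of all potential outcomes.
The observed distribution $P_\mu$ is linear in $\mu$. An estimand $\cE$ is a
ratio of polynomials in $\mu$. It is \emph{linear} if it is the expectation of a
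function of $R$.

An \emph{individual-level} restriction gives probability zero to a fixed set of
strata. Let $\cM$ be the set of laws allowed by the graph and by any retained
individual-level restrictions. The assumption under study is $\mu(\cV)=0$ for a
set of strata $\cV$, and $\cM_0=\{\mu\in\cM:\mu(\cV)=0\}$ is assumed nonempty.

Every $\mu\in\cM$ can be generated with at most $N$ values per disturbance.
Indeed, $\mu$ is an average of its conditional laws given $U_k$, and
Carath\'eodory's theorem replaces that average by a convex combination of $N$ of
them, for each $k$ in turn. Hence $\cM$ is compact and semialgebraic.

\subsection{The Natural Sensitivity Problem}

For an observed distribution $P$, define
\[
\cH(\theta;P)=\{\mu\in\cM:P_\mu=P,\ \mu(\cV)\leq\theta\},\qquad
\cU(\theta;P)=\sup_{\mu\in\cH(\theta;P)}\cE(\mu),
\]
omitting from the supremum any law at which $\cE$ is undefined. Theorem~1 of
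\citet{duarte2026} states that the sharp upper bound $\cU(\theta;P)$ is the
value of a polynomial program. I state results for upper bounds. Lower bounds
follow by using $-\cE$. Let $\cP_0$ be the set of $P$ for which $\cH(0;P)$ is
nonempty and contains no zero of the denominator of $\cE$.

\section{Theory for Sensitivity Rates}

\subsection{The Order of an Assumption}

The rate depends on which variables the assumption involves and on how the
disturbances reach them.

\begin{definition}[Scope and order]\label{def:order}
A nonempty set $S\subseteq V$ is a \emph{scope} if $\cV$ depends only on $R_S$
and each retained restriction depends only on $R_S$ or only on
$R_{V\setminus S}$. The \emph{trace} of $U_k$ is
$T_k=\operatorname{ch}(U_k)\cap S$. Let $\cK=\{k:T_k\neq\varnothing\}$ and, for
$k\in\cK$, let $I_k=\{l:T_l\supseteq T_k\}$. Call $x\in[0,1]^{\cK}$
\emph{admissible} if
\[
\sum_{l\in I_k}x_l\leq2\qquad\text{for every $k$ with }x_k>0.
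\]
The \emph{order} of $S$ is
$\rho=\max\{2,\ \max_{x\text{ admissible}}\sum_kx_k\}$.
\end{definition}

The admissible vectors form a finite union of rational polytopes, one for each
allowed support, so the maximum is attained at a rational vector. The set $V$ is
always a scope, and $2\leq\rho\leq\max\{2,K\}$.

The two constraints on $x$ correspond to two ways of removing a violation.
Suppose that it requires a value of each $U_k$ with probability $t^{x_k}$. One
can delete the value of $U_k$, at a second-order cost $t^{2x_k}$. Alternatively,
the variables in $T_k$ can ignore that value when all the disturbances in $I_k$,
which they all see, take their offending values. This costs
$\prod_{l\in I_k}t^{x_l}$. Admissibility says that every such repair costs at
least $t^2$, although the violation may have probability as small as $t^\rho$.

\subsection{Individual-Level Relaxations}\label{sec:rate}

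The upper bound needs one condition on the data. It concerns only the original
problem, in which the assumption holds exactly.

\begin{definition}[Regular distribution]
A distribution $P\in\cP_0$ is \emph{regular} if there is a twice continuously
differentiable function $\Psi$, defined near $P$, with
$\cU(0;P')\leq\Psi(P')$ for all $P'\in\cP_0$ near $P$ and with equality at $P$.
\end{definition}

The condition holds whenever the original bound is a minimum of finitely many
smooth expressions, ties included. The main theorem shows that it also holds at
almost every distribution in every problem.

\begin{theorem}[Rate of individual-level sensitivity]\label{thm:main}
Let $S$ be a scope of order $\rho$.
\begin{enumerate}[label=(\roman*)]
\item At every regular $P$ there are $C<\infty$ and $\theta_0>0$ such that
\[
\cU(\theta;P)\leq\cU(0;P)+C\theta^{2/\rho}\qquad(0\leq\theta\leq\theta_0).
\]
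For a polynomial estimand one may take $\theta_0=1$.

\item The distributions in $\cP_0$ that are not regular lie in a semialgebraic
set of dimension less than $\dim\cP_0$.

\item Fix any graph and any nonempty set $S$ containing no root. Suppose that,
for every $k\in\cK$ and $l\neq k$, some child of $U_k$ is neither a root nor a
child of $U_l$. Then there are state spaces, an assumption with scope $S$, and a
polynomial estimand, with no retained restrictions, such that
\[
\cU(0;P)=0,\qquad\cU(\theta;P)\geq\tfrac14\theta^{2/\rho}\qquad(0\leq\theta\leq1)
\]
on a semialgebraic set of strictly positive regular distributions of dimension
$\dim\cP_0$.

\item For every $K\geq3$ there is a problem with $K$ disturbances, $\rho=K$, a
linear estimand, and a strictly positive regular $P$, in which
$\cU(\theta;P)-\cU(0;P)$ is of exact order $\theta^{2/K}$ as $\theta\to0$.
\end{enumerate}
\end{theorem}

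The condition in (iii) is automatic if no disturbance reaching $S$ has a root as
a child. Regularity cannot be dropped from (i): Appendix~\ref{app:irregular}
gives an example with $\rho=2$ in which the bound moves by order at least
$\sqrt\theta$.

Part (i) follows from an inequality that involves no data. Any smooth bound that
is valid under the assumption remains valid, up to $O(\theta^{2/\rho})$, without
it.

\begin{proposition}[Transfer of bounds]\label{prop:transfer}
Let $\Phi$ be twice continuously differentiable on the simplex of laws of $R$,
with first and second derivatives bounded by $M>0$ with respect to the $\ell_1$
norm. There is a constant $C_0$, depending only on $N$, $K$, and $\rho$, such
that
\[
\Phi(\mu)\leq\max_{\cM_0}\Phi+C_0M\,\mu(\cV)^{2/\rho}\qquad\text{for every }\mu\in\cM.
\]
\end{proposition}

The theorem also controls the robustness value $\theta^\star$, the infimum of
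the levels at which the sign of the estimand is not identified, or one if there
is no such level.

\begin{corollary}[Robustness values]\label{cor:robust}
Let the estimand be polynomial, let $P$ be regular, and suppose that
$\cU(0;P)=-\varepsilon<0$. Then
$\theta^\star\geq\min\{1,(\varepsilon/C)^{\rho/2}\}$, with $C>0$ as in
Theorem~\ref{thm:main}(i). If $\cE$ is the estimand in
Theorem~\ref{thm:main}(iii), the robustness value of $\cE-\varepsilon$ is of
exact order $\varepsilon^{\rho/2}$ as $\varepsilon\to0$.
\end{corollary}

\subsection{Identified Estimands and Simultaneous Relaxations}\label{sec:identified}

The slow rates of Theorem~\ref{thm:main} do not occur when a smooth formula
identifies the estimand. With several assumptions, the rate can even be faster
than linear.

Let $\cV_1,\dots,\cV_J$ be violation events, where $\cV_j$ depends only on the
responses of a nonempty set $S_j$. Let $\cK_j$ index the disturbances with a
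child in $S_j$. For $\Theta=(\theta_1,\dots,\theta_J)$, define $\cH(\Theta;P)$
and $\cU(\Theta;P)$ by imposing $\mu(\cV_j)\leq\theta_j$ for every $j$. The set
$\cP_0$ now refers to all $J$ assumptions. For $F\subseteq\{1,\dots,J\}$ and
$\Theta\in(0,1]^J$, put
\[
\kappa_F(\Theta)=\min\Big\{\prod_{j\in F}\theta_j^{x_j}:\ x\geq0,\
\sum_{j\in F:\,k\in\cK_j}x_j\leq1\text{ for every }k\Big\}.
\]
Let $\cF$ be a nonempty family of nonempty sets of assumptions. Say that a
formula $\Psi$ \emph{fails only on} $\cF$ if $\cE(\mu)=\Psi(P_\mu)$ for every
$\mu\in\cM$ at which both sides are defined, unless some $F\in\cF$ has
$\mu(\cV_j)>0$ for all $j\in F$.

\begin{theorem}[Rate for identified estimands]\label{thm:identified}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $P\in\cP_0$, and let $\Psi$ be infinitely differentiable near $P$ and
fail only on $\cF$. There is $C<\infty$ such that, for all sufficiently small
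$\Theta\in(0,1]^J$,
\[
|\cE(\mu)-\Psi(P)|\leq C\max_{F\in\cF}\kappa_F(\Theta)
\qquad\text{for every }\mu\in\cH(\Theta;P).
\]
\item Fix any graph, any sets $S_j$ containing no root, and any $\cF$. There are
state spaces, events $\cV_j$, and a linear estimand for which $\Psi=0$ fails
only on $\cF$ and $\cU(\Theta;P)\geq\max_{F\in\cF}\kappa_F(\Theta)$ for all
$\Theta\in(0,1]^J$, on a set of strictly positive distributions of dimension
$\dim\cP_0$.
\end{enumerate}
\end{theorem}

For $J=1$ the bound is $C\theta$, whatever the order of the assumption. In
general $\kappa_F=\min_{j\in F}\theta_j$ if one disturbance reaches every $S_j$
with $j\in F$, and $\kappa_F=\prod_{j\in F}\theta_j$ if none reaches two of
them. Three assumptions that share disturbances in pairs, with none common to
all three, give $\theta^{3/2}$ at equal levels $\theta$.

\section{Sensitivity Rates in Standard Scenarios}\label{sec:scenarios}

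\subsection{Instrumental Variables}

In the usual design, ``no defiers'' and exclusion each concern one response
function. A scope with one variable has $\rho=2$ in every graph. This case of
Proposition~\ref{prop:transfer} is elementary: replacing each violating response
by an allowed one moves $\mu$ by at most $2\theta$ in $\ell_1$.

The situation changes if the encouragement acts on the treatment through
mediators. ``No defiers'' then restricts several response functions jointly.
Whether a unit is a defier may depend on disturbances that no single variable
sees, so editing exactly the defiers can leave the model.
Theorem~\ref{thm:identified} still gives a linear rate for every smoothly
identified estimand. For partially identified estimands,
Theorem~\ref{thm:main} gives the rates in Table~\ref{tab:orders}. These are
guarantees over all assumptions and estimands with the given scope, and a
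particular problem may do better.

\begin{table}[ht]
\centering
\caption{\textbf{Orders of some scopes.} See Appendix~\ref{app:scenarios}.}
\label{tab:orders}
\begin{tabular}{p{10.2cm}cc}
\toprule
Scope & $\rho$ & Rate\\
\midrule
One variable, or at most two disturbances in all & $2$ & $\theta$\\
Two variables sharing no disturbance, one with a single disturbance and the
other with several & $3$ & $\theta^{2/3}$\\
Two variables sharing no disturbance, each with several & $4$ & $\theta^{1/2}$\\
Three variables and six disturbances, whose traces are the three singletons and
the three pairs & $9/2$ & $\theta^{4/9}$\\
$m\geq2$ disturbances with pairwise incomparable traces & $m$ & $\theta^{2/m}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Confounding}

Consider a treatment $A$, an outcome $Y$, and covariates $B_1,B_2$, all with
values $\pm1$. The arrows are $A\to Y$, $B_1\to A$, and $B_2\to Y$. The
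disturbances $U_1,U_2,U_3$ have children $\{A,B_1\}$, $\{B_1,B_2\}$, and
$\{B_2,Y\}$. A researcher assumes that $B_1$ does not affect $A$ and that $B_2$
does not affect $Y$. Let $\theta_1$ and $\theta_2$ bound the proportions
violating these restrictions.

\begin{proposition}[Second-order sensitivity]\label{prop:confounding}
At every $P\in\cP_0$ with $0<P(A=1)<1$, the sharp bounds on $\E[Y(1)-Y(-1)]$
differ from the difference in means by $O(\theta_1\theta_2)$. At the uniform
distribution, the identified set contains $\pm2\theta_1\theta_2$ whenever
$\theta_2\leq1/2$.
\end{proposition}

Relaxing either assumption alone therefore gives a flat curve, while relaxing
both at level $\theta$ gives an identified set of width of order $\theta^2$ at
the uniform distribution.

\section{Conclusion}

This paper determines how quickly the sharp bounds of a natural sensitivity
analysis can leave their starting values. At almost every data distribution the
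answer is governed by the order of the assumption, and for smoothly identified
estimands it is governed by a fractional packing problem.

The results have limits. They concern exponents, and the constants depend on the
state spaces and are not optimized. Retained population-level constraints are
not covered. Optimality for each graph is proved for polynomial estimands, under
the condition in Theorem~\ref{thm:main}(iii). For linear estimands I have shown
that $2/K$ is the best exponent over graphs with $K\geq3$ disturbances, but I
have not determined the best exponent for each graph.

\appendix

\section{General Sensitivity Theory}

\subsection{Reweighting the disturbances}\label{app:reweight}

Fix $\mu\in\cM$. Represent it by functions $f_v$ and disturbances with at most
$N$ values each, all with positive probabilities $p_k(u)$. Label a most probable
value of each disturbance $0$, and put $\omega_k(u)=p_k(u)/p_k(0)$. Then
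$0<\omega_k(u)\leq\min\{1,Np_k(u)\}$.

Let $y$ range over the cube with one coordinate $y_k(u)\in[0,1]$ for each pair
$(k,u)$ with $u\neq0$, and set $y_k(0)=1$. I write $y_i$ for the coordinate
$i=(k,u)$. Let $\nu(y)$ be the law of $R$ when the functions are unchanged and
$U_k$ has probabilities proportional to $y_k$. Then $\nu(\omega)=\mu$.
Reweighting creates no new strata, so $\nu(y)\in\cM$.

Let $q$ be the reweighted law of $U_k$, let $s\geq1$ be its normalizing sum, and
let $\delta_u$ be a point mass. Then $\partial_uq=(\delta_u-q)/s$ and
$\partial_u\partial_{u'}q=-(\delta_u+\delta_{u'}-2q)/s^2$. Taking products and
pushing forward gives
\begin{equation}\label{eq:derivatives}
\|\partial_i\nu\|_1\leq2,\qquad\|\partial_i\partial_j\nu\|_1\leq4.
\end{equation}

A \emph{cell} $z$ assigns values to some of the disturbances. Its weight is
$\pi_z(y)=\prod_ky_k(z_k)$, with the product over those disturbances. The
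probability of $z$ after reweighting is at most $\pi_z(y)$. If $z$ implies an
event of $\mu$-probability at most $\theta$, then
\begin{equation}\label{eq:cell}
\pi_z(\omega)\leq N^K\theta.
\end{equation}

\subsection{Proof of the transfer inequality}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Write $\alpha=2/\rho$, $\theta=\mu(\cV)$, and $\Phi_0=\max_{\cM_0}\Phi$. Assume
$\theta>0$. Let $\mathcal Z$ be the set of cells on $\cK$ that produce a
violation. If the zero cell is in $\mathcal Z$, then $\theta\geq N^{-K}$ and
$\Phi(\mu)\leq\Phi_0+2M\leq\Phi_0+2MN^K\theta^\alpha$. So assume that it is not.Put $h(y)=\Phi(\nu(y))$. By \eqref{eq:derivatives},
$|\partial_i\partial_jh|\leq8M$. Define
\[
Q(y)=\sum_{z\in\mathcal Z}\pi_z(y)^\alpha,\qquad
\Lambda=M\max\Big\{2KN^K,\ 17,\ \frac{9}{\alpha(1-\alpha)}\Big\},
\]
omitting the last entry if $\alpha=1$. From now on, $y$ is a maximizer of
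$h-\Lambda Q$ on the cube.

\emph{Step 1: every remaining violation has a cheap repair.} I claim that for
each $z\in\mathcal Z$ with $\pi=\pi_z(y)>0$ there is $k\in\cK$ such that
\begin{equation}\label{eq:cheap}
z_k\neq0\qquad\text{and}\qquad\prod_{l\in I_k}y_l(z_l)\leq\pi^\alpha.
\end{equation}
If $\pi=1$, any $k$ with $z_k\neq0$ works. Otherwise define $x_k\geq0$ by
$y_k(z_k)=\pi^{x_k/\rho}$, so that $\sum_kx_k=\rho$. Let $A$ be the support of
$x$. For $k\in A$ we have $z_k\neq0$ and $0<y_k(z_k)<1$. If the claim fails,
then
\begin{equation}\label{eq:strict}
\sum_{l\in I_k}x_l<2\qquad\text{for all }k\in A.
\end{equation}

Suppose first that $\rho>2$. For $k\in A$, the coordinate $i=(k,z_k)$ is
interior. Each term of $Q$ is either free of $y_i$ or a nonnegative multiple of
$y_i^\alpha$. The second-order condition at the maximum therefore gives
\[
0\geq\partial_i^2(h-\Lambda Q)\geq-8M+\Lambda\alpha(1-\alpha)\frac{\pi^\alpha}{y_i^2}.
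\]
Thus $y_i^2>\pi^\alpha$, which means $x_k<1$. Together with \eqref{eq:strict},
this makes $(1+\epsilon)x$ admissible for small $\epsilon>0$. Its sum exceeds
$\rho$, a contradiction.

Suppose next that $\rho=2$. By \eqref{eq:strict}, each $I_k$ with $k\in A$
misses an element of $A$. Since $k\in I_k$, we have $|A|\geq2$. If $|A|\geq3$,
the vector equal to $2/(|A|-1)$ on $A$ and zero elsewhere is admissible and has
sum greater than $2$, a contradiction. If $|A|=2$, then $\pi=y_iy_j$ for two
interior coordinates, and all other factors of $\pi$ equal one. Now $Q$ is
affine in each coordinate and has nonnegative coefficients, so
$\partial_i^2Q=\partial_j^2Q=0$ and $\partial_i\partial_jQ\geq1$ at $y$. Hence
\[
(\partial_i-\partial_j)^2(h-\Lambda Q)\geq-32M+2\Lambda>0,
\]
which contradicts maximality. This proves \eqref{eq:cheap}.

\emph{Step 2: all repairs can be made at once.} Let
$\eta=\max_{z\in\mathcal Z}\pi_z(y)^\alpha\leq Q(y)$. If $\eta=0$, then
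$\nu(y)\in\cM_0$. Otherwise, for a vector $u$ of disturbance values and
$k\in\cK$, define
\[
z_k(u)=\begin{cases}
u_k,&\text{if }\prod_{l\in I_k}y_l(u_l)>\eta,\\
0,&\text{otherwise.}
\end{cases}
\]
Call $k$ \emph{kept} in the first case. If $l\in I_k$, then $I_l\subseteq I_k$.
All weights are at most one, so keeping $k$ implies keeping every $l\in I_k$.

Draw $u$ from the reweighted disturbances. Let each $v\in S$ have response
$f_v(z(u))$, and let each $v\notin S$ have response $f_v(u)$. Call the resulting
law $\nu'$. It respects the graph, because a variable in $T_k$ is a child of
every $U_l$ with $l\in I_k$ and can therefore compute $z_k(u)$. It also respects
the retained restrictions, because the resulting values of $R_S$ and of
$R_{V\setminus S}$ each have positive probability under $\mu$.

The cell $z(u)$ has positive weight. If it belonged to $\mathcal Z$, the index
$k$ in \eqref{eq:cheap} would be kept, along with all of $I_k$. The product in
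\eqref{eq:cheap} would then exceed $\eta$, which is impossible. Hence
$\nu'\in\cM_0$.

A response changes only if, for some $k$, the cell $(u_l)_{l\in I_k}$ has weight
at most $\eta$. This has probability at most $KN^K\eta$. Consequently, including
the case $\eta=0$,
\[
h(y)\leq\Phi_0+2MKN^K\eta\leq\Phi_0+\Lambda Q(y).
\]

\emph{Step 3: return to $\mu$.} By maximality,
$h(\omega)-\Lambda Q(\omega)\leq\Phi_0$. By \eqref{eq:cell},
$Q(\omega)\leq N^K(N^K\theta)^\alpha\leq N^{2K}\theta^\alpha$. Since
$h(\omega)=\Phi(\mu)$, the result holds with $C_0=N^{2K}\Lambda/M$.
\end{proof}

\subsection{Proofs for individual-level relaxations}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Choose a neighborhood $\mathcal O$ of the compact set $\cH(0;P)$ whose closure
contains no zero of the denominator. Choose a smooth function $\widetilde\cE$ on
the simplex that equals $\cE$ on $\mathcal O$. For a polynomial estimand, let
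$\mathcal O$ be the whole simplex. By compactness of $\cM$, every $\mu\in\cM$
with $\mu(\cV)$ and $\|P_\mu-P\|$ sufficiently small lies in $\mathcal O$.

In particular, if $\mu\in\cM_0$ and $P_\mu$ is close to $P$, then
$P_\mu\in\cP_0$ and $\widetilde\cE(\mu)\leq\cU(0;P_\mu)\leq\Psi(P_\mu)$. By
Taylor's theorem, the smooth function
\[
\Phi(\mu)=\widetilde\cE(\mu)-\cU(0;P)-\langle\nabla\Psi(P),P_\mu-P\rangle
-c\|P_\mu-P\|_2^2
\]
is nonpositive at these laws for large $c$. On the rest of $\cM_0$, the distance
$\|P_\mu-P\|_2$ is bounded away from zero and the other terms are bounded.
Increasing $c$ therefore makes $\Phi\leq0$ on all of $\cM_0$.

Choose $\theta_0>0$ with $\cH(\theta_0;P)\subseteq\mathcal O$. On this set
$\Phi=\cE-\cU(0;P)$, and Proposition~\ref{prop:transfer} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By the Tarski--Seidenberg theorem, $\cP_0$ and $\cU(0;\cdot)$ are semialgebraic.
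I use two standard facts \citep[Chapters 4 and 7]{dries1998}. First, the domain
of a semialgebraic function has a finite partition into semialgebraic embedded
$C^2$ manifolds, on each of which the function is $C^2$. Second, a nonempty
semialgebraic set $\Sigma$ satisfies
$\dim(\overline\Sigma\setminus\Sigma)<\dim\Sigma$.

Apply the first fact to $\cU(0;\cdot)$, and remove the sets
$\overline\Sigma\setminus\Sigma$ for all pieces $\Sigma$. By the second fact,
the removed set has dimension less than $\dim\cP_0$. Near a remaining point,
$\cP_0$ coincides with a single piece. A $C^2$ function on an embedded manifold
extends locally to the ambient space, so that point is regular.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
The upper bound is negative when $C\theta^{2/\rho}<\varepsilon$. Subtracting a
constant from the estimand does not change $C$. In the example of
Theorem~\ref{thm:main}(iii), take $\varepsilon\leq1/4$ and
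$\theta=(4\varepsilon)^{\rho/2}$. The identified set of $\cE-\varepsilon$ then
contains both $-\varepsilon$ and a nonnegative number, so
$\theta^\star\leq(4\varepsilon)^{\rho/2}$.
\end{proof}

\subsection{Proof for identified estimands}

\begin{proof}[Proof of Theorem~\ref{thm:identified}(i)]
Take a smooth cutoff $\chi$ that equals one near $\cH(0;P)$ and is supported
where $\cE(\mu)$ and $\Psi(P_\mu)$ are defined and smooth. Put
$\Phi(\mu)=\chi(\mu)\{\cE(\mu)-\Psi(P_\mu)\}$, extended by zero. By compactness,
$\chi=1$ on $\cH(\Theta;P)$ for small $\Theta$. It is enough to bound $|\Phi|$
on that set.

Fix $\mu\in\cH(\Theta;P)$, use Appendix~\ref{app:reweight}, and let
$h=\Phi\circ\nu$. There are finitely many possible tables $(f_v)$, so the mixed
derivatives of $h$ in distinct coordinates have a bound $C_1$ independent of
$\mu$. For a set $B$ of coordinates, let $\omega^B$ equal $\omega$ on $B$ and
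zero elsewhere. Inclusion--exclusion and the fundamental theorem of calculus
give
\[
\Phi(\mu)=\sum_B\Delta_B,\qquad
\Delta_B=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}h(\omega^{B'}),\qquad
|\Delta_B|\leq C_1\prod_{i\in B}\omega_i.
\]

Shrinking $B$ can only remove strata from the support of $\nu(\omega^B)$. Hence
$\Delta_B=0$ unless $\nu(\omega^B)$ violates every assumption in some $F\in\cF$.
In that case, for each $j\in F$ there is a cell $z^j$ on $\cK_j$ that implies
$\cV_j$ and whose nonzero values correspond to coordinates in $B$.

Let $x$ attain the minimum defining $\kappa_F$. A coordinate $(k,u)$ occurs only
in cells $z^j$ with $k\in\cK_j$. Its total exponent in
$\prod_{j\in F}\pi_{z^j}(\omega)^{x_j}$ is therefore at most one. Since all
weights and all $x_j$ are at most one, \eqref{eq:cell} gives
\[
\prod_{i\in B}\omega_i\leq\prod_{j\in F}\pi_{z^j}(\omega)^{x_j}
\leq N^{KJ}\kappa_F(\Theta).
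\]
Summing over the at most $2^{KN}$ sets $B$ completes the proof.
\end{proof}

\section{Optimality of the Rates}

\subsection{Features of responses that the data do not reveal}\label{app:messages}

The examples store information in the dependence between two potential outcomes
of the same variable.

\begin{lemma}[Messages]\label{lem:messages}
Let $v$ have state space $\mathbb Z_{2n}$ and two distinct parent configurations
$w_0,w_1$. Say that a response function $r$ has \emph{message}
$j\in\{0,\dots,n-1\}$ if $r(w_1)-r(w_0)\in\{2j,2j+1\}$. If the distributions
$q_w$ are all sufficiently close to uniform, then for every $j$ there is a
random response function with message $j$ and with $r(w)\sim q_w$ for every $w$.
\end{lemma}

\begin{proof}
The allowed pairs $(r(w_0),r(w_1))$ are the edges of a connected bipartite graph
in which every vertex has degree two. Equal edge weights have uniform marginals.
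By connectedness, the linear map from signed edge weights to pairs of marginals
is onto the pairs with equal totals. Marginals near uniform are therefore
obtained from positive weights. Draw the other values $r(w)$ independently.
\end{proof}

Take $n$ to be a large enough power of two, so that a message is a list of bits,
and give every variable the state space $\mathbb Z_{2n}$. The observed
distributions compatible with the graph are exactly those of the form
\begin{equation}\label{eq:kernels}
P(x)=\sum_u\prod_kp_k(u_k)\prod_vq_v(x_v\mid x_{\operatorname{pa}(v)},u_{(v)}),
\end{equation}
where each $u_k$ has $N$ values and $u_{(v)}$ lists the disturbances of $v$. Let
$\cP_*$ be the semialgebraic set obtained when all kernels $q_v$ lie in a small
fixed ball around the uniform kernel. Its members are strictly positive.

The map \eqref{eq:kernels} is polynomial on a product of simplices, so its
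differential has maximal rank on a dense open set. The image of any
semialgebraic subset with nonempty interior has dimension equal to that rank.
Thus $\cP_*$ has the same dimension as the set of all distributions compatible
with the graph.

For $P\in\cP_*$, append new independent components to the disturbances. Let each
non-root variable choose its message as any function of the new components that
it sees. Then draw its response by Lemma~\ref{lem:messages}, using private
randomness appended to one of its disturbances. Given the original disturbances
and the new components, the responses are independent with marginals $q_v$, so
the observed distribution is still $P$. I call this \emph{planting} the
messages.

\subsection{Optimality for a given graph}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
If $\rho=2$, let $\cV$ be the event that one message bit of a variable in $S$
equals one, and let $\cE=\mu(\cV)$. Then $\cU(0;\cdot)=0$ on $\cP_0$, and
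planting gives $\cU(\theta;P)=\theta$ on $\cP_*$.

Let $\rho>2$. Choose a rational admissible vector with sum $\rho$ and support
$A$, and write $x_k=n_k/d$ with integers $n_k,d$. For $k\in A$,
\begin{equation}\label{eq:integers}
1\leq n_k\leq d,\qquad\sum_{l\in A\cap I_k}n_l\leq2d,\qquad\sum_{l\in A}n_l=d\rho.
\end{equation}
For each $k\in A$, every non-root child $v$ of $U_k$ has a message bit
$b_{v,k}$. Fix $v_k\in T_k$, and put $b_k=b_{v_k,k}$ and $a_k=\E b_k$. Let $t$
be the mean of one further message bit of a variable in $S$.

The assumption is that, for each $k\in A$, all variables in $T_k$ agree on bit
$k$, and that at least one $b_k$ is zero. It has scope $S$. Let $D$ be the event
that, for some $k\in A$, two non-root children of $U_k$ disagree on bit $k$. The
estimand is
\[
\cE=\tfrac14t^{2d}-\sum_{k\in A}(a_k-t^{n_k})^2-K^24^K\mu(D).
\]

Given $P\in\cP_*$ and $\theta$, plant the further bit with mean
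$t=\theta^{1/(d\rho)}$. Let each $U_k$ with $k\in A$ supply all its non-root
children with a common bit of mean $t^{n_k}$. Then $\mu(D)=0$,
$\mu(\cV)=t^{d\rho}=\theta$, and $\cE=\theta^{2/\rho}/4$. Taking $\theta=0$
shows that $\cP_*\subseteq\cP_0$, so the two sets have the same dimension.

It remains to prove that $\cE\leq0$ throughout $\cM_0$. This gives $\cU(0;P)=0$
on $\cP_*$, and regularity with $\Psi=0$.

Let $\mu\in\cM_0$. If $t=0$, or if $a_k\leq t^{n_k}/2$ for some $k$, then
$\cE\leq0$ because $n_k\leq d$. So assume that $t>0$ and $a_k>t^{n_k}/2$ for all
$k\in A$. Put $\epsilon=2K\mu(D)$.

Fix $k\in A$ and $l\neq k$. By hypothesis, some bit $b_{v,k}$ does not depend on
$U_l$. Outside $D$ it equals $b_k$, so resampling $U_l$ changes $b_k$ with
probability at most $2\mu(D)$. Resampling all disturbances other than $U_k$, one
at a time, changes $b_k$ with probability at most $\epsilon$. Fixing the
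resampled values at their best choice gives a bit $c_k$, depending only on
$U_k$, with
\[
\Pr(b_k\neq c_k)\leq\epsilon.
\]

Suppose that $\epsilon\leq t^{2d}/4$. Then $\Pr(c_k=1)\geq t^{n_k}/4$. Let
$\Gamma$ be the event that $c_l=1$ for all $l\in A$, and let $\Gamma_k$ require
this only for $l\in A\cap I_k$. Under the assumption, $b_k$ depends only on the
disturbances in $I_k$: for $l\notin I_k$, some variable in $T_k$ reports $b_k$
without seeing $U_l$. By independence and \eqref{eq:integers},
\[
\Pr(b_k=0\mid\Gamma)=\Pr(b_k=0\mid\Gamma_k)
\leq\frac{\epsilon}{\Pr(\Gamma_k)}\leq4^K\epsilon\,t^{-2d}.
\]
Some $b_k$ is zero almost surely, so summing over $k$ gives
$\epsilon\geq t^{2d}/(K4^K)$. This inequality also holds if
$\epsilon>t^{2d}/4$. Hence $K^24^K\mu(D)\geq t^{2d}/2$, and $\cE\leq0$.
\end{proof}

\subsection{A linear estimand}\label{app:linear}

Here the data constraints supply the curvature that the squares supplied above.

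\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
Take a root $B=(B_1,\dots,B_K)\in\{0,1\}^K$ and variables $A_1,\dots,A_K$, with
arrows $B\to A_k$ and $\operatorname{ch}(U_k)=\{A_k,B\}$. The scope $V$ has
order $K$. Each $A_k$ has a message of three bits $(\xi_k,\sigma_k,\tau_k)$.
Messages of different variables are independent in every model for this graph.
With indices taken modulo $K$, the assumption is
\[
B_k=(1-\xi_k)\sigma_{k+1}\tau_{k+2}\ \text{ for all }k,\qquad\prod_k\xi_k=0.
\]
With $c=1/(4K-6)$, the estimand is
\[
\cE=\E\Big[c\sum_{k<l}\xi_k\xi_l-\sum_k(\sigma_{k+1}+\tau_{k+2})(1-\xi_k/2)\Big].
\]
Under $P$, let the $B_k$ be independent with mean $1/4$, and let
$(A_1,\dots,A_K)$ be uniform and independent of $B$.

Write $a_k=\E\xi_k$, $u_k=\E\sigma_{k+1}$, $v_k=\E\tau_{k+2}$, and
$s_k=\E B_k$. Under the assumption, $s_k=(1-a_k)u_kv_k$, because $k$, $k+1$, and
$k+2$ are distinct. For $s_k>0$, the inequality of arithmetic and geometric
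means gives
\[
(u_k+v_k)(1-a_k/2)\geq2\sqrt{s_k}\,g(a_k),\qquad
g(a)=\frac{1-a/2}{\sqrt{1-a}}\geq1+\frac{a^2}{8}.
\]
The last inequality follows from $g(a)^2=1+a^2/\{4(1-a)\}$. The assumption also
forces some $a_k$ to vanish, so
$\sum_{k<l}a_ka_l\leq\frac{K-2}{2}\sum_ka_k^2$. Hence
\[
\cE\leq-2\sum_k\sqrt{s_k}
+\sum_k\Big(\frac{K-2}{8K-12}-\frac{\sqrt{s_k}}{4}\Big)a_k^2.
\]
Since $(K-2)/(8K-12)<1/8$, the smooth function $\Psi=-2\sum_k\sqrt{s_k}$
dominates $\cU(0;\cdot)$ near $P$. Also $\Psi(P)=-K$.

Now let $0\leq a\leq3/4$. Make all $3K$ bits independent, with $a_k=a$ and
$u_k=v_k=1/(2\sqrt{1-a})$. Define $B$ by the equations in the assumption, and
draw the responses of the $A_k$ by Lemma~\ref{lem:messages} with uniform
marginals. The $B_k$ use disjoint bits and have mean $1/4$, so the observed
distribution is $P$. The violation probability is $a^K$, and
\[
\cE=c\binom K2a^2-Kg(a)=-K+\frac{K}{16K-24}\,a^2+O(a^3).
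\]
Taking $a=0$ shows that $\cU(0;P)=-K$ and that $P$ is regular. Taking
$a=\theta^{1/K}$ gives the lower bound, and part (i) gives the upper bound.
\end{proof}

\subsection{Simultaneous relaxations}

\begin{proof}[Proof of Theorem~\ref{thm:identified}(ii)]
Give each $v\in S_j$ a message bit for assumption $j$, and let $\cV_j$ be the
event that all these bits equal one. The estimand is the probability of
$\bigcup_{F\in\cF}\bigcap_{j\in F}\cV_j$, so $\Psi=0$ fails only on $\cF$.
Planting zeros shows that $\cP_*\subseteq\cP_0$.

Fix $F\in\cF$. Linear programming duality, applied to $-\log\kappa_F$, gives
numbers $\lambda_k\geq0$ with
\[
\sum_{k\in\cK_j}\lambda_k\geq-\log\theta_j\quad(j\in F),\qquad
\sum_k\lambda_k=-\log\kappa_F(\Theta).
\]
Append to $U_k$ a bit of mean $e^{-\lambda_k}$. For $j\in F$, let each
$v\in S_j$ report the product of the appended bits that it sees. For
$j\notin F$, let it report zero. Then $\mu(\cV_j)\leq\theta_j$ for every $j$.
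All assumptions in $F$ fail when all appended bits equal one, which has
probability $\kappa_F(\Theta)$. Planting these messages proves the claim on
$\cP_*$.
\end{proof}

\subsection{Regularity is needed}\label{app:irregular}

Use the graph of Appendix~\ref{app:linear} with $K=2$, so that $\rho=2$. Give
$A_1$ the message bits $\sigma,\sigma'$ and give $A_2$ the bit $\tau$. The
assumption is that $B=(\sigma\tau,\sigma'(1-\tau))$ and $\sigma\sigma'=0$. The
estimand is $t=\E\tau$. Under $P$, let $B$ equal $(1,0)$, $(0,1)$, and $(0,0)$
with probabilities $1/4$, $1/4$, and $1/2$. Let $(A_1,A_2)$ be uniform and
independent of $B$.

The assumption gives $\E\sigma=1/(4t)$ and $\E\sigma'=1/\{4(1-t)\}$, with sum at
most one. This forces $t=1/2$. For $\theta\leq1/3$, take instead
\[
t=\frac12+\frac12\sqrt{\frac{\theta}{1+\theta}}.
\]
The same two expressions are then at most one and sum to $1+\theta$, so $\sigma$
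and $\sigma'$ can be coupled with $\Pr(\sigma\sigma'=1)=\theta$. Defining $B$ as
before reproduces $P$. Thus the upper bound moves by at least a constant times
$\sqrt\theta$.

\section{Results for Standard Scenarios}\label{app:scenarios}

\paragraph{Table~\ref{tab:orders}.}
The first row is immediate from Definition~\ref{def:order}. If two variables
share no disturbance, each contributes the smaller of two and its number of
disturbances, which gives the next two rows. In the last row $I_k=\{k\}$, so the
vector of ones is admissible.

For the fourth row, write $x_i$ for the singleton weights and $x_{ij}$ for the
pair weights. Taking $x_i=1$ and $x_{ij}=1/2$ gives $9/2$. If all singleton
weights are positive, summing their constraints gives
$\sum x_i+2\sum x_{ij}\leq6$. With $\sum x_i\leq3$, the total is at most $9/2$.
If, say, $x_1>0$ and $x_3=0$, the total is
$(x_1+x_{12}+x_{13})+x_2+x_{23}\leq4$. If all singleton weights vanish, it is at
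most $3$.

\begin{proof}[Proof of Proposition~\ref{prop:confounding}]
Under the first restriction, $A$ depends only on $U_1$, while $Y(a)$ depends
only on $(U_2,U_3)$. Under the second, $Y(a)$ depends only on $U_3$, while $A$
depends only on $(U_1,U_2)$. The difference in means therefore fails only on
$\cF=\{\{1,2\}\}$. Since $\cK_1=\{1\}$ and $\cK_2=\{3\}$,
Theorem~\ref{thm:identified} gives the upper bound.

For the second claim, let $U_k$ contain a fair sign $e_k$, and set $B_1=e_1e_2$
and $B_2=e_2e_3$. Fix $s\in\{-1,1\}$, and use independent private randomness for
the following choices. With probability $\theta_1$, let $A(b_1)=s\,e_1b_1$.
Otherwise let $A$ be a fair sign. With probability $\theta_2$, let
$Y(a,b_2)=e_3b_2$. Otherwise let $Y(a,b_2)=a\zeta$, where $\zeta$ is a sign with
mean $-s\theta_1\theta_2/(1-\theta_2)$.

The realized pair $(A,Y)$ depends only on $e_2$ and the private randomness, so
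it is independent of the uniform pair $(B_1,B_2)$. Moreover, $\E A=\E Y=0$ and
$\E[AY]=s\theta_1\theta_2+(1-\theta_2)\E\zeta=0$. The observed distribution is
therefore uniform. The violation proportions are $\theta_1$ and $\theta_2$, and
$\E[Y(1)-Y(-1)]=-2s\theta_1\theta_2$.
\end{proof}

\end{document}
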